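# The Complexity of Uncertainty Quantification for Strongly Convex Functions with Noisy Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly convex function that depends on a random parameter $\theta$ has a random minimiser $x^*(\theta)$. We determine how many noisy gradient evaluations are needed to compute its mean, and its distribution, to a small accuracy $\delta$. Up to absolute constants, the mean costs $J^2$ times as much as one minimisation, where $J$ is the number of Newton steps leading from the accuracy of a cheap chaos expansion down to $\delta$. The upper bound holds in any dimension, for any orthonormal basis and any modulus of continuity of the Hessian, and extends to other statistics. The lower bound holds for all adaptive randomised methods, already for scalar problems with Gaussian noise. For Lipschitz Hessians, $J^2$ is of order $\log^2(2+d/s)$ when $x^*$ has $s$ derivatives in $d$ parameters, and $(\log\log(1/\delta))^2$ when it has no regularity. With no assumption on the Hessian, it is of order $\log^2(1/\delta)$ in both cases. The proof also shows that no unbiased estimator of a minimiser has bounded cost and variance. The whole distribution of $x^*(\theta)\in\mathbb R^n$ costs order $\delta^{-2-\min(n,d/s)}$, up to logarithms when $d=ns$.

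## 1. Introduction

We study the family of optimisation problems
$$
x^*(\theta)=\arg\min_{x\in\mathbb R^n}f(x,\theta),\qquad f(x,\theta)=\int F(x,\theta,v)\,\nu(\theta,dv),\tag{1.1}
$$
where $\theta\in\Theta$ has a known distribution $\pi$ and each $f(\cdot,\theta)$ is $\mu$-strongly convex. We can only evaluate $\nabla F$, with a new draw of $v$ each time, and its variance at the minimiser is at most $V$. Put $\sigma^2=V/\mu^2$. Solving (1.1) to accuracy $\delta$ for one value of $\theta$ then takes of order $\sigma^2/\delta^2$ evaluations. The uncertainty quantification (UQ) problem of McMeel and Parpas [14] asks for the distribution of $x^*(\theta)$, or for statistics such as its mean.

**Example 1.1.** In the portfolio problem of [14], $\theta$ describes an uncertain covariance matrix, $v$ is the error in the forecast returns, and $x^*(\theta)$ is the optimal allocation. The expected position in each asset is a statistic of $x^*$, as is its second moment.

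Sampling $\delta^{-2}$ values of $\theta$ and solving each problem to accuracy $\delta$ costs $\delta^{-4}$ evaluations. The method of [14] instead computes a chaos expansion of the function $x^*$. If $x^*$ has $s$ derivatives in $d$ parameters, the resulting bound is at best $\delta^{-2-d/s}$, which deteriorates quickly with $d$. This leaves open what the statistics really cost, and how much a chaos expansion helps.

The table gives our answer for the mean in four cases, as $\delta\to0$ and in units of $\sigma^2/\delta^2$. Each entry is both an upper and a lower bound, up to absolute constants.

| | No assumption on the Hessian | Lipschitz Hessian |
|---|---|---|
| No regularity in $\theta$ | $\log^2(1/\delta)$ | $(\log\log(1/\delta))^2$ |
| $x^*\in C^s([0,1]^d)$ | $\big(\tfrac{d}{2s+d}\big)^2\log^2(1/\delta)$ | $\log^2(2+d/s)$ |

Thus the mean costs a bounded multiple of one minimisation when there is some smoothness in both $x$ and $\theta$. A finite amount of either kind alone is not enough.

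All four entries come from one formula. With $\sigma^2/\delta^2$ evaluations, a chaos expansion determines $x^*$ to some accuracy $r_\delta\ge\delta$. Let $J$ be the number of steps that Newton's method would need to reduce an error $r_\delta$ to $\delta$, counting every step as at least a halving. Then the mean costs $\sigma^2J^2/\delta^2$.

### 1.1 Our Contributions

- *An optimal method for statistics.* We correct a coarse chaos expansion by a multilevel estimator with $J$ levels (Theorem 3.3). It uses only stochastic gradient descent. Newton's method appears because the bias of a run with error $h$ is no larger than the error of a Newton step from distance $h$.
- *A matching lower bound.* We hide the minimiser in nested windows, and prove that an adaptive method cannot gather information about many of them at once (Lemma 4.2). This gives the factor $J^2$ (Theorem 2.4), and rules out unbiased estimation of minimisers (Corollary 4.3).
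- *The cost of the distribution.* In Wasserstein distance the optimal exponent is $2+\min(n,d/s)$ (Theorem 5.1). A chaos expansion is optimal when $d<ns$, and a method that ignores smoothness is optimal when $d>ns$.

### 1.2 Previous Work

Chaos expansions for (1.1) were analysed asymptotically in [5], and non-asymptotically in [14] and [7]. These papers give upper bounds for computing the whole function. Our first stage is Krieg's algorithm [13], applied to inexact values in the spirit of [10]. Using an approximation as a control variate goes back to Bakhvalov [3].

The closest work to ours applies multilevel Monte Carlo [11, 8] to minimisers. Asi, Carmon, Jambulapati, Jin and Sidford [2] construct nearly unbiased estimators whose product of cost and variance contains a squared logarithm, and [12] develops the idea for problems with a random parameter. The upper bound $\delta^{-2}\log^2(1/\delta)$ is essentially theirs. We show that it is optimal in general, and improve it to the optimal order under regularity. Blanchet, Glynn and Pei [4] obtain unbiased estimators of finite cost and variance by solving smooth sample average problems. This requires the same $v$ to be reused at many points, and Corollary 4.3 shows that some such extra access is necessary.

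Averaging several coarse estimators within a level is familiar from antithetic multilevel methods [8]. The small bias of stochastic gradient descent under smoothness is known from [19, 6]. Multilevel estimation of distributions is studied in [9].

For lower bounds, [17] treats functionals of a population of noisily observed means. There the mean itself is easy, as every observation is unbiased for it. Our windows are reminiscent of the chain constructions in [1], but are one-dimensional, so a method can guess its way ahead. We know of no earlier lower bound above $\delta^{-2}$ for the mean of $x^*$.

### 1.3 Outline

Section 2 defines the problem classes and states the main theorem. Section 3 gives the algorithm and its cost, Section 4 the lower bound, and Section 5 the result for distributions. Section 6 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|x\|_\pi^2=\int|x|^2d\pi$. Let $B_0,B_1,\dots$ be an orthonormal basis of $L^2_\pi$. Let $P_m$ project each component onto the first $m$ basis functions, and put $R_m=x^*-P_mx^*$, so that $R_0=x^*$. Outside Section 5 and Appendix B, the letters $c$ and $C$ denote positive absolute constants, unless subscripts show otherwise.

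Fix $\mu,L$ with $\kappa=L/\mu\ge2$, and fix $V>0$ and $V_G\ge1$. Let $1=\varepsilon_0\ge\varepsilon_1\ge\dots\ge0$, and let $\omega:(0,\infty)\to(0,\kappa]$ be concave and non-decreasing. Then
$$
\omega(h)\min(1,u/h)\le\omega(u)\le\omega(h)\max(1,u/h).\tag{2.1}
$$

**Definition 2.1 (Problem classes).** A problem belongs to $\mathcal P(\omega,\varepsilon)$ if, for all $x,y,\theta$ and $m$:

1. $f(\cdot,\theta)$ is $\mu$-strongly convex with $L$-Lipschitz gradient;
2. $\mathbb E\,\nabla F(x,\theta,v)=\nabla f(x,\theta)$ and $\mathbb E|\nabla F(x,\theta,v)|^2\le V+V_G|\nabla f(x,\theta)|^2$;
3. $\|\nabla^2f(x,\theta)-\nabla^2f(y,\theta)\|\le\mu\,\omega(|x-y|)$ in operator norm;
4. $\|R_m\|_\pi\le\varepsilon_m$.

In the class $\mathcal P(\omega,C^s)$, where $s>0$, the distribution $\pi$ is uniform on $[0,1]^d$ and condition 4 is replaced by the Hölder bound $\|x^*\|_{C^s}\le1$.

A *statistic* is a quantity $\int\phi(x^*)\,d\pi$, where $\phi$ is a $1$-Lipschitz map into a Euclidean space with $\|D\phi(x)-D\phi(y)\|\le\omega(|x-y|)$. This includes the mean and, after rescaling, any moment of a bounded $x^*$.

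Conditions 1 and 2 are those of [14]. When $\omega\equiv\kappa$, we drop condition 3 and allow every $1$-Lipschitz $\phi$. When $\varepsilon\equiv1$, no regularity in $\theta$ is assumed.

A *method* chooses points $(x,\theta)$ adaptively, possibly at random, and receives $\nabla F(x,\theta,v)$ with a fresh $v\sim\nu(\theta,\cdot)$. Other computation is free. We write $W(\delta)$ for the least number of evaluations with which some method estimates a given statistic with root mean square error at most $\delta$ on the whole class.

### 2.1 Condition numbers

McMeel and Parpas measure the difficulty of $x^*$ by the number $\kappa_r$ of basis functions needed for accuracy $r$. We shall see that $x^*$ can be learnt to that accuracy with about $\kappa_r\sigma^2/r^2$ evaluations. The relevant accuracy is the one at which this equals $\sigma^2/\delta^2$.

**Definition 2.2.** For $\delta\in(0,1]$, let
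$$
r_\delta=\min_{m\ge0}\max\big(\varepsilon_m,\delta\sqrt m\big)\in[\delta,1].
$$
Put $\bar\omega=\min(\omega,1)$, and define the *Newton map* $\mathcal N(h)=\frac12h\,\bar\omega(h)$. Let $J(r,\delta)$ be the least $j\ge1$ for which the $j$th iterate satisfies $\mathcal N^j(r)\le\delta$, and let $J_\delta=J(r_\delta,\delta)$.

**Lemma 2.3.** *Fix $A\ge2$.*

*(a) $J(r,\delta)$ is non-decreasing in $r$. Also $J(r,\delta)\le J(r,r')+J(r',\delta)$ and $J(Ar,r)\le\lceil\log_2A\rceil$.*

*(b) If $r\to0$ and $r/\delta\to\infty$, then eventually $J(Ar,\delta)\le2J(r,\delta)$.*

*(c) $r_\delta/J_\delta\to0$ as $\delta\to0$.*

*Proof.* Part (a) holds because $\mathcal N$ is increasing and $0<\mathcal N(h)\le h/2$. For (b), if $\omega(0+)=0$ then eventually $J(Ar,r)=1$. Otherwise $J(r,\delta)\to\infty$, while $J(Ar,r)$ stays bounded. For (c), $r_\delta$ is monotone in $\delta$, and if its limit is positive then $J_\delta\to\infty$. ∎

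**Theorem 2.4.** *There are absolute constants $c,C$ such that, in each of the following classes, the stated bound holds for all sufficiently small $\delta$.*

*(i) On $\mathcal P(\omega,\varepsilon)$, for every $\pi$, every basis and every statistic,*
$$
W(\delta)\le C\,\frac{\sigma^2}{\delta^2}\,J_\delta^2 .
$$

*(ii) On $\mathcal P(\omega,\varepsilon)$ with the Haar basis of $[0,1]$, the mean satisfies*
$$
W(\delta)\ge c\,\frac{\sigma^2}{\delta^2}\,J_\delta^2 .
$$

*(iii) On $\mathcal P(\omega,C^s)$, both bounds hold with $J(\delta^{2s/(2s+d)},\delta)$ in place of $J_\delta$.*

The table follows. If $\omega\equiv\kappa$, then $J(r,\delta)=\lceil\log_2(r/\delta)\rceil$ for $r>\delta$. If $\omega(h)=\min(\kappa,Bh)$, then each step from $h\le1/B$ doubles $\log(2/(Bh))$. Hence $J(1,\delta)\sim\log_2\log(1/\delta)$, while $J(\delta^{2s/(2s+d)},\delta)$ is eventually within $2$ of $\log_2(1+d/(2s))$.

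## 3. Algorithm Formulation

The building block is a run of stochastic gradient descent at a fixed $\theta$. For $h\in(0,1]$, set
$$
k_0=\lceil4\kappa V_G\rceil,\qquad t_*=\Big\lceil k_0+\frac{\kappa k_0^2}{\sigma^2\bar\omega(1)}\Big\rceil,\qquad t(h)=\Big\lceil\frac{16\sigma^2}{h^2}\Big\rceil+t_* .
$$
Starting from $z^{k_0}=0$, iterate
$$
z^k=z^{k-1}-\frac4{\mu k}\nabla F(z^{k-1},\theta,v_k),\qquad k_0<k\le t(h),
$$
and call the last iterate $y_h(\theta)$. A run uses at most $16\sigma^2/h^2+t_*$ evaluations. Different runs use independent noise.

**Algorithm 1: Statistics of the minimiser**

*Input:* $\delta$ and $\phi$. Let $m$ attain the minimum defining $r=r_\delta$, and put $J=J_\delta$ and $h_\ell=\mathcal N^\ell(r)$.

1. Set $x^0=0$. For $0\le j<\lceil\log_2(1/r)\rceil$, draw $\theta_1,\dots,\theta_{16m}$ independently from $w\,d\pi$, where $w=\frac1m\sum_{i<m}B_i^2$. Make one run at each point, and set
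$$
x^{j+1}=x^j+\sum_{i<m}\Big(\frac1{16m}\sum_{k=1}^{16m}\frac{B_i(\theta_k)}{w(\theta_k)}\big(y_{2^{-j}}(\theta_k)-x^j(\theta_k)\big)\Big)B_i .
$$
Call the last iterate $\hat x$. If $m=0$, then $r=1$ and $\hat x=0$.

2. For $0\le\ell<J$, let $\bar Z_\ell$ be the average of $M_\ell=\lceil Jh_\ell^2/\delta^2\rceil$ independent copies of $Z_\ell$. Each copy draws $\theta\sim\pi$ and computes
$$
Z_0=\phi(y_{h_0}(\theta))-\phi(\hat x(\theta)),\qquad Z_\ell=\phi(y_{h_\ell}(\theta))-\frac1{p_\ell}\sum_{i=1}^{p_\ell}\phi\big(y^{(i)}_{h_{\ell-1}}(\theta)\big)\quad(\ell\ge1),
$$
with $p_\ell=\lceil h_{\ell-1}^2/h_\ell^2\rceil$ coarse runs at the same $\theta$.

3. Return $\int\phi(\hat x)\,d\pi+\sum_{\ell<J}\bar Z_\ell$.

The integral in the last step needs no gradient evaluations.

### 3.1 Two Auxiliary Results

The first result says that the bias of a run is one Newton step smaller than its error.

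**Lemma 3.1.** *For every $\theta$ and $h\in(0,1]$,*
$$
\big(\mathbb E|y_h(\theta)-x^*(\theta)|^2\big)^{1/2}\le h\,(1+|x^*(\theta)|),
$$
$$
\big|\mathbb E\,\phi(y_h(\theta))-\phi(x^*(\theta))\big|\le C\,\mathcal N(h)\,(1+|x^*(\theta)|).
$$

**Lemma 3.2.** *Step 1 gives $\mathbb E\|\hat x-x^*\|_\pi^2\le44r^2$, and uses at most $C\delta^{-2}(\sigma^2+t_*r)$ evaluations.*

Both proofs are in Appendix A. For the first, the noise drops out of the recursion for the mean of the iterates, so only the variation of the Hessian creates bias. For the second, sampling from $w\,d\pi$ makes the variance independent of the basis.

### 3.2 Total cost

**Theorem 3.3.** *For every $\delta\in(0,1]$, Algorithm 1 has root mean square error at most $C\delta$ on $\mathcal P(\omega,\varepsilon)$. It uses at most $C\delta^{-2}(\sigma^2J_\delta^2+t_*r_\delta J_\delta)$ evaluations.*

*Proof.* We first show that $\mathbb E|Z_\ell|^2\le Ch_\ell^2$. For $\ell=0$ this follows from the two lemmas and $\|x^*\|_\pi\le1$.

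For $\ell\ge1$, condition on $\theta$, put $a=1+|x^*(\theta)|$, and compare both terms of $Z_\ell$ with $\phi(x^*(\theta))$. The fine run has mean square error at most $a^2h_\ell^2$. The average of the coarse runs has variance at most $a^2h_{\ell-1}^2/p_\ell\le a^2h_\ell^2$, and bias at most $Ca\,\mathcal N(h_{\ell-1})=Cah_\ell$. Integrating over $\theta$ proves the claim.

Given $\hat x$, the expectation of the output telescopes to $\mathbb E\,\phi(y_{h_{J-1}}(\theta))$ with $\theta\sim\pi$. This is within $Ch_J\le C\delta$ of the statistic. The expected conditional variance is at most $\sum_\ell Ch_\ell^2/M_\ell\le C\delta^2$.

For $\ell<J$ we have $h_\ell\ge\delta$, so $M_\ell\le2Jh_\ell^2/\delta^2$. One copy of $Z_\ell$ costs at most $C(\sigma^2+t_*h_{\ell-1}^2)/h_\ell^2$, where we put $h_{-1}=r$. Since $\sum_\ell h_{\ell-1}^2\le3r^2$, step 2 costs at most $C\delta^{-2}(\sigma^2J^2+t_*r^2J)$. Adding the cost in Lemma 3.2 completes the proof. ∎

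*Proof of the upper bounds in Theorem 2.4.* Run the algorithm with $\delta/C$ in place of $\delta$. This does not increase $r$, and by Lemma 2.3(a) it increases $J$ by at most a constant. By Lemma 2.3(c), the term containing $t_*$ is eventually the smaller one. This proves (i).

For (iii), use the tensor Legendre basis ordered by maximal degree. Jackson's theorem gives $\|R_m\|_\pi\le\min(1,C_{s,d}m^{-s/d})$. Taking $m=\lceil\delta^{-2d/(2s+d)}\rceil$ shows that $r_\delta\le C_{s,d}\delta^{2s/(2s+d)}$, and Lemma 2.3(b) removes the constant. ∎

## 4. Lower Bound

Algorithm 1 estimates $J$ quantities separately, each with variance $\delta^2/J$. We must show that no method can estimate them together more cheaply.

We take $n=1$ and $F=f+vx$ with $v\sim N(0,V)$. For larger $n$, add $\frac\mu2(x_2^2+\dots+x_n^2)$ to every objective.

### 4.1 A family of nested windows

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Let $q\ge3$ be an integer and $r\in(0,1]$. In this section $h_\ell=\mathcal N^{q\ell}(r)$, so that
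$$
h_\ell\le2^{-q}\,h_{\ell-1}\,\bar\omega(h_{\ell-1})\le h_{\ell-1}/8.\tag{4.1}
$$
We call $\varphi_1,\dots,\varphi_K:\Theta\to[0,1]$ *nested* if $\varphi_\ell=1$ wherever $\varphi_{\ell+1}\ne0$. For such functions and $\beta\in\{\pm1\}^K$, put $c_\ell=\sum_{i=1}^\ell h_i\beta_i$, with $c_0=0$, and define
$$
a_\beta(x,\theta)=\sum_{\ell=1}^Kh_\ell\beta_\ell\varphi_\ell(\theta)\,\chi\Big(\frac{x-c_{\ell-1}}{h_{\ell-1}}\Big),\qquad \nabla f_\beta(x,\theta)=\frac{3\mu}2\big(x-a_\beta(x,\theta)\big).
$$
The $\ell$th *window* is $I_\ell(\beta)=\{x:|x-c_{\ell-1}|<h_{\ell-1}/2\}$. It depends only on $\beta_1,\dots,\beta_{\ell-1}$. We write $\beta^{\oplus\ell}$ for $\beta$ with its $\ell$th sign reversed.

**Lemma 4.1.** *If $q$ is a sufficiently large absolute constant, then:*

*(a) for $\ell<K$, the windows $I_{\ell+1}(\beta)$ and $I_{\ell+1}(\beta^{\oplus\ell})$ are disjoint subsets of $I_\ell(\beta)$;*

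*(b) $|a_\beta(x,\theta)-a_{\beta^{\oplus\ell}}(x,\theta)|\le3h_\ell\,\mathbf 1\{x\in I_\ell(\beta)\}$;*

*(c) $f_\beta$ satisfies conditions 1–3 of Definition 2.1, and its minimiser is $x^*(\theta)=\sum_\ell h_\ell\beta_\ell\varphi_\ell(\theta)$.*

*Proof.* The two windows in (a) have centres $c_{\ell-1}\pm h_\ell$ and half-width $h_\ell/2$. They are therefore disjoint, and lie within $3h_\ell/2\le h_{\ell-1}/4$ of $c_{\ell-1}$. In particular, they lie where the $\ell$th copy of $\chi$ equals $1$.

Reversing $\beta_\ell$ changes only the terms with index $i\ge\ell$. These are supported in $I_\ell(\beta)$, and $2\sum_{i\ge\ell}h_i\le3h_\ell$. This proves (b).

By the first paragraph, the $x$-derivatives of the terms of $a_\beta$ have disjoint supports. Hence $|\partial_xa_\beta|\le C2^{-q}\le\frac13$, and $\mu\le\nabla^2f_\beta\le2\mu$. Given two points at distance $u$, at most two of these derivatives are non-zero at one point or the other. By (4.1) and (2.1), the $\ell$th changes between the points by at most
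$$
C2^{-q}\,\omega(h_{\ell-1})\min(1,u/h_{\ell-1})\le C2^{-q}\,\omega(u).
$$
This gives condition 3 for large $q$, and condition 2 is immediate.

Finally, let $x=\sum_ih_i\beta_i\varphi_i(\theta)$. If $\varphi_\ell(\theta)\ne0$, nestedness gives $|x-c_{\ell-1}|\le\sum_{i\ge\ell}h_i\le h_{\ell-1}/4$. So $a_\beta(x,\theta)=x$, and $x$ is the minimiser. ∎

### 4.2 Single Problem Analysis

Define
$$
\Gamma(\beta)=\sum_{\ell=1}^K\frac{\beta_\ell}{h_\ell}.
$$
Multiplying the uniform distribution of $\beta$ by $1+\eta\Gamma$ moves the mean of every term $h_\ell\beta_\ell$ by $\eta$, and so moves the mean of their sum by $K\eta$. The next lemma shows that the information about this change does not grow with $K$.

**Lemma 4.2.** *Let $\beta$ be uniform on $\{\pm1\}^K$, and let any method query $f_\beta$. Let $\mathcal F_t$ be generated by its internal randomness and the first $t$ answers. Then for every stopping time $\tau$,*
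$$
\mathbb E\Big[\mathbb E\big(\Gamma(\beta)\mid\mathcal F_\tau\big)^2\Big]\le\frac{66^2}{\sigma^2}\,\mathbb E\tau .
$$

*Proof.* By martingale convergence we may assume that $\tau$ is bounded. Put $\lambda_\ell=3h_\ell/(2\sigma)$. The answer to the query $(x_t,\theta_t)$ is equivalent to $\frac3{2\sigma}a_\beta(x_t,\theta_t)+\xi_t$, where the $\xi_t$ are independent standard normal variables.

*Step 1: one sign.* For a bounded stopping time $\tau'$, define
$$
T_\ell(\tau')=\#\{t\le\tau':x_t\in I_\ell(\beta)\},\qquad D_\ell(\tau')=\mathbb E\big(\beta_\ell\mid\mathcal F_{\tau'},(\beta_i)_{i\ne\ell}\big).
$$
Let $\Delta_t=\frac3{2\sigma}(a_\beta-a_{\beta^{\oplus\ell}})(x_t,\theta_t)$. Bayes' formula gives
$$
D_\ell(\tau')=\beta_\ell\tanh(\Lambda/2),\qquad\Lambda=\sum_{t\le\tau'}\big(\Delta_t\xi_t+\tfrac12\Delta_t^2\big),\tag{4.2}
$$
since $\Lambda$ is the log-likelihood ratio of $\beta$ to $\beta^{\oplus\ell}$. By Lemma 4.1(b), $\sum_{t\le\tau'}\Delta_t^2\le9\lambda_\ell^2T_\ell(\tau')$.

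Suppose that $\tau'\le1/(25\lambda_\ell^2)$. The martingale part of $\Lambda$ has second moment at most $9\lambda_\ell^2\,\mathbb ET_\ell(\tau')$. The square of the other part is at most $\frac{81}4\lambda_\ell^4T_\ell(\tau')^2\le\lambda_\ell^2T_\ell(\tau')$. So $\mathbb E\Lambda^2\le20\lambda_\ell^2\,\mathbb ET_\ell(\tau')$, and
$$
\mathbb E\,D_\ell(\tau')^2\le5\lambda_\ell^2\,\mathbb ET_\ell(\tau').\tag{4.3}
$$

*Step 2: deeper windows are rarely hit.* Keep the same bound on $\tau'$, and let $\ell<K$. Condition on $\mathcal F_{\tau'}$ and $(\beta_i)_{i\ne\ell}$. This determines $T_\ell(\tau')$ and the numbers of queries in the two candidates for $I_{\ell+1}$. By Lemma 4.1(a), these two numbers add up to at most $T_\ell(\tau')$. Each candidate is the true window with conditional probability at most $\frac12(1+|D_\ell(\tau')|)$. Therefore
$$
\mathbb ET_{\ell+1}(\tau')\le\tfrac12\,\mathbb ET_\ell(\tau')+\tfrac12\big(\mathbb ET_\ell(\tau')^2\big)^{1/2}\big(\mathbb ED_\ell(\tau')^2\big)^{1/2}\le\tfrac34\,\mathbb ET_\ell(\tau').\tag{4.4}
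$$
The last inequality uses (4.3), $T_\ell(\tau')\le1/(25\lambda_\ell^2)$ and $\sqrt{1/5}\le\frac12$.

*Step 3: counting queries.* Let $t_k=\lfloor1/(25\lambda_k^2)\rfloor$ and $\tau_k=\min(\tau,t_k)$. Then (4.3) and (4.4) apply to $\tau_k$ whenever $\ell\ge k$. Put $A_k=\mathbb ET_k(\tau_k)$. We have $A_1\le\mathbb E\tau_1$ and, for $k\ge2$,
$$
A_k\le\mathbb ET_k(\tau_{k-1})+\mathbb E(\tau_k-\tau_{k-1})\le\tfrac34A_{k-1}+\mathbb E(\tau_k-\tau_{k-1}).
$$
Summing gives $\sum_kA_k\le4\,\mathbb E\tau$. Applying (4.4) a further $j$ times, we find
$$
\sum_{k\le K-j}\mathbb ET_{k+j}(\tau_k)\le4\,(3/4)^j\,\mathbb E\tau\qquad(j\ge0).\tag{4.5}
$$

*Step 4: summing over the signs.* Let $k^*$ be the least $k\le K$ with $\tau\le t_k$, or $K+1$ if there is none. For $\ell<k^*$ we have $1/\lambda_\ell\le5\sqrt\tau$. By (4.1), it follows that $\sum_{\ell<k^*}|D_\ell(\tau)|/\lambda_\ell\le10\sqrt\tau$.

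For $k\le K$, on the event $\{k^*=k\}$ we have $\tau=\tau_k$, and hence $D_\ell(\tau)=D_\ell(\tau_k)$ by (4.2). Thus
$$
\sum_{\ell\ge k^*}\frac{D_\ell(\tau)}{\lambda_\ell}=\sum_{j\ge0}Y_j,\qquad Y_j=\sum_{k\le K-j}\mathbf 1\{k^*=k\}\frac{D_{k+j}(\tau_k)}{\lambda_{k+j}}.
$$
The events in $Y_j$ are disjoint, so (4.3) and (4.5) give $\mathbb EY_j^2\le20(3/4)^j\,\mathbb E\tau$. By the triangle inequality in $L^2$,
$$
\Big\|\sum_{\ell}\frac{D_\ell(\tau)}{\lambda_\ell}\Big\|_{L^2}\le\Big(10+\frac{\sqrt{20}}{1-\sqrt3/2}\Big)\sqrt{\mathbb E\tau}\le44\sqrt{\mathbb E\tau}.
$$
By the tower property, $\mathbb E(\Gamma\mid\mathcal F_\tau)$ is $3/(2\sigma)$ times the conditional expectation of this sum given $\mathcal F_\tau$. Jensen's inequality finishes the proof. ∎

The lemma already has a consequence for problems with no parameter.

**Corollary 4.3.** *Consider the scalar problems that satisfy conditions 1–3 and $|x^*|\le1$. Suppose that, on each of them, an estimator of $x^*$ has expected cost at most $T$, root mean square error at most $\rho>0$, and bias at most $b>0$. Then*
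$$
T\rho^2\ge c\,\sigma^2K^2,\qquad K=\Big\lfloor\frac{J(\min(\rho,1),2b)-1}q\Big\rfloor .
$$
*In particular, no unbiased estimator has bounded expected cost and bounded variance on this class.*

*Proof.* We may assume $K\ge1$. Take $r=\min(\rho,1)$ and $\varphi_\ell\equiv1$, so that $h_K>2b$. Let $\beta$ be uniform and let $\Psi$ be the estimator. Then $\mathbb E\Psi^2\le4\rho^2$ and $\mathbb E(\Psi\beta_\ell)\ge h_\ell-b\ge h_\ell/2$. By Cauchy–Schwarz and Lemma 4.2,
$$
K/2\le\mathbb E(\Psi\,\Gamma)\le2\rho\cdot66\sqrt T/\sigma .
$$
For the last claim, let $b\to0$. ∎

For $\omega\equiv\kappa$ and small $b$, the lower bound is of order $\sigma^2\log^2(1/b)$. So a squared logarithm of the kind appearing in [2] cannot be avoided.

### 4.3 Averaging over the parameter

Partition $\Theta$ into $M$ cells of equal probability. Give cell $j$ its own sign vector $\beta(j)$, and let $f=f_{\beta(j)}$ on that cell.

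**Proposition 4.4.** *Let $\delta\le\frac14$, $M\ge r^2/(2\delta^2)$ and $K=\lfloor(J(r,\delta)-1)/q\rfloor$. Let $\varphi_1,\dots,\varphi_K$ be nested, with $\int\varphi_\ell\,d\pi\ge\frac12$. Suppose that a method estimates the mean with root mean square error at most $\delta$ on all these problems, and on the two problems $f=\frac\mu2(x\pm4\delta)^2$. Then it uses $N\ge c\,\sigma^2J(r,\delta)^2/\delta^2$ evaluations.*

*Proof.* We use Le Cam's two-hypothesis method and Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$ [15]. The *transcript* consists of the internal randomness and all the answers.

The sign of the estimate distinguishes the two quadratics with error probability at most $1/16$. Their transcripts therefore have divergence at least $1$. Each query contributes $32\delta^2/\sigma^2$, so $N\ge\sigma^2/(32\delta^2)$. This settles the case $K<160$.

Now let $K\ge160$ and $\eta=40\delta/K$. Since $h_K>\delta$, we have $|\eta\Gamma|\le2\eta/h_K\le\frac12$. Let the $\beta(j)$ be independent, uniform under $\mathbb P_0$, and with density $1+\eta\Gamma$ relative to the uniform distribution under $\mathbb P_1$.

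Write $\bar x=\int x^*d\pi$. As $\mathbb E_1\beta_\ell(j)=\eta/h_\ell$, we have $\mathbb E_0\bar x=0$ and $\mathbb E_1\bar x\ge K\eta/2=20\delta$. Each cell contributes at most $2h_1/M$ to $\bar x$ in absolute value. So under either measure, the variance of $\bar x$ is at most $4h_1^2/M\le\delta^2$.

By Chebyshev's inequality, comparing the estimate with $10\delta$ distinguishes the two measures with error probability at most $1/25$. The divergence between the two laws of the transcript $\mathcal T$ is thus at least $1$.

We now bound this divergence from above. The likelihood of $\mathcal T$ is a product of factors, each involving one cell. Hence, under $\mathbb P_0$, the $\beta(j)$ are independent given $\mathcal T$, and the likelihood ratio of the transcript is
$$
\prod_{j=1}^M(1+U_j),\qquad U_j=\eta\,\mathbb E_0\big(\Gamma(\beta(j))\mid\mathcal T\big).
$$
Let $N_j$ be the number of queries in cell $j$. Regard the signs and noise sequences of all other cells as internal randomness. The method then queries only $f_{\beta(j)}$, the number $N_j$ is a stopping time, and $\mathcal T$ is known at that time. Lemma 4.2 and Jensen's inequality give $\mathbb E_0U_j^2\le66^2\eta^2\,\mathbb E_0N_j/\sigma^2$.

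Since $\mathbb E_0U_j=0$, and $u-\log(1+u)\le u^2$ for $|u|\le\frac12$,
$$
1\le\sum_j\mathbb E_0\big[-\log(1+U_j)\big]\le\sum_j\mathbb E_0U_j^2\le\frac{66^2\eta^2N}{\sigma^2}.
$$
Substituting $\eta=40\delta/K$ and $J(r,\delta)\le2qK$ gives the result. ∎

*Proof of the lower bounds in Theorem 2.4.* For (ii), take $r=r_\delta$ and $\varphi_\ell\equiv1$. Let the cells be $M$ dyadic intervals, where $M$ is a power of two in $(r^2/(2\delta^2),r^2/\delta^2]$. Then $|x^*|\le r$, and $R_m=0$ for $m\ge M$. For $m<M$ we have $\delta\sqrt m<r$, so $\varepsilon_m\ge r$ by the definition of $r_\delta$. All the problems in Proposition 4.4 thus belong to $\mathcal P(\omega,\varepsilon)$.

For (iii), put $r'=\delta^{2s/(2s+d)}$ and $p=\lceil(r')^{-1/s}\rceil$. Use $M=p^d\ge(r'/\delta)^2$ cubes of side $1/p$. Let $w_\ell=(1-2^{-\ell/s})/(4dp)$. On each cube, let $\varphi_\ell$ be a product of smooth cutoffs that vanishes within distance $w_{\ell-1}$ of the boundary and equals $1$ beyond distance $w_\ell$.

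These functions are nested, and $\int\varphi_\ell\,d\pi\ge(1-\frac1{2d})^d\ge\frac12$. For any choice of signs on the cubes, the signed function $\varphi_\ell$ has $C^s$ norm at most $C_{s,d}\,p^s2^\ell$. By (4.1), $\|x^*\|_{C^s}\le Ar/r'$ for some $A=A_{s,d}\ge2$. We apply Proposition 4.4 with $r=r'/A$, and then Lemma 2.3(b). ∎

**Remark 4.5.** Finitely many further derivatives in $x$ change only the constants. Take $\omega(h)=\min(\kappa,h)$, so that $h_\ell\le2^{-q}h_{\ell-1}^{2^q}$. Since $|\partial_x^ia_\beta|\le C_i\max_\ell h_\ell/h_{\ell-1}^i$ for $i\ge1$, a large $q=q(k)$ bounds all derivatives of $f_\beta$ of orders $3$ to $k$ by $\mu$. The last column of the table therefore remains valid under these bounds, with constants depending on $k$.

## 5. The Distribution of the Minimiser

We now ask for all Lipschitz statistics at once. Let $W_{\rm law}(\delta)$ be the number of evaluations needed to return a probability measure whose expected Wasserstein-1 distance from the law of $x^*(\theta)$ is at most $\delta$. Here the constants may depend on $n$, $d$, $s$ and the other parameters of the class.

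**Theorem 5.1.** *On $\mathcal P(\omega,C^s)$ with $d\ne ns$, as $\delta\to0$,*
$$
W_{\rm law}(\delta)\asymp\delta^{-2-\min(n,\,d/s)}.
$$
*If $d=ns$, the same holds up to a power of $\log(1/\delta)$. If $\|x^*\|_{C^s}\le1$ is weakened to $|x^*|\le1$, then $W_{\rm law}(\delta)\asymp\delta^{-2-n}$.*

The proof is in Appendix B. The two upper bounds come from step 1 of Algorithm 1 and from a multilevel estimator applied to a net of test functions. For the lower bound we build a smooth $x^*$ with many plateaux at distinct values, in the manner of Whitney's example [18]. Its law reveals the height of each plateau, so each height must be estimated separately.

## 6. Conclusion

We determined the cost of the UQ problem with noisy gradients, both for the mean and for the distribution. For the mean, a chaos expansion is only needed to the coarse accuracy $r_\delta$. Its benefit is to reduce the number $J$ of remaining scales, and the cost is proportional to $J^2$. For the distribution, computing the whole expansion is optimal when $d<ns$ and wasteful when $d>ns$.

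Our bounds match for small $\delta$, and Algorithm 1 needs the parameters of the class. The lower bounds assume a fresh $v$ at every evaluation, as in the algorithms of [14]. We have not treated discontinuous statistics, such as threshold probabilities, or found the exact logarithmic factor when $d=ns$.

## Appendix A. Proofs for Section 3

*Proof of Lemma 3.1.* Fix $\theta$, and write $e^k=z^k-x^*$, $\gamma_k=4/(\mu k)$ and $t=t(h)$. Since $t^2\ge16\sigma^2t_*/h^2$ and $\bar\omega$ is concave,
$$
\kappa(k_0/t)^2\le h^2\,\bar\omega(1)\le h\,\bar\omega(h).\tag{A.1}
$$

We have $\gamma_k\le1/(LV_G)$. We also have $|\nabla f(x)|^2\le L\langle\nabla f(x),x-x^*\rangle$ and $\langle\nabla f(x),x-x^*\rangle\ge\mu|x-x^*|^2$. Expanding the square and using condition 2 therefore gives
$$
\mathbb E|e^k|^2\le(1-4/k)\,\mathbb E|e^{k-1}|^2+16\sigma^2/k^2 .
$$
As $1-4/k\le(1-1/k)^4$, multiplying by $k^4$ and summing shows that $k^4\,\mathbb E|e^k|^2\le k_0^4|x^*|^2+16\sigma^2k^3$. Hence, for $k_0\le k\le t$,
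$$
\big(\mathbb E|e^k|^2\big)^{1/2}\le S_1+S_2,\qquad S_1=h\sqrt{t/k},\quad S_2=(k_0/k)^2|x^*|.
$$
Taking $k=t$ and using (A.1) proves the first claim. It also proves the second when $\omega(h)\ge1$, as then $\mathcal N(h)=h/2$ and $\phi$ is $1$-Lipschitz.

Suppose that $\omega(h)<1$, and put $u_k=\mathbb E\big[|e^k|\,\omega(|e^k|)\big]$. With $S=S_1+S_2$, (2.1) gives
$$
u_k\le\omega(S)\,\mathbb E\big[|e^k|+|e^k|^2/S\big]\le2S\,\omega(S).
$$
Considering which of $S_1,S_2$ is larger shows that $S\omega(S)\le4S_1\omega(S_1)+2\kappa S_2$. Using (2.1) again,
$$
u_k\le8h\,\omega(h)\,t/k+4\kappa(k_0/k)^2|x^*|.\tag{A.2}
$$

Let $H=\nabla^2f(x^*)$. Condition 3 gives $|\nabla f(x^*+e)-He|\le\mu|e|\,\omega(|e|)$, and $\|I-\gamma_kH\|\le1-4/k$. Since the gradient estimates are unbiased, $b_k=|\mathbb Ee^k|$ satisfies $b_k\le(1-4/k)b_{k-1}+4u_{k-1}/k$. Consequently
$$
t^4b_t\le k_0^4|x^*|+4\sum_{k_0<k\le t}k^3u_{k-1}.
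$$
By (A.2) and (A.1), $b_t+u_t\le Ch\,\omega(h)(1+|x^*|)$. Finally, expanding $\phi$ to first order at $x^*$ gives $|\mathbb E\phi(z^t)-\phi(x^*)|\le b_t+u_t$. ∎

*Proof of Lemma 3.2.* Let $E_j=\mathbb E\|x^j-x^*\|_\pi^2$, so that $E_0\le1$. In iteration $j$, write $y=y_{2^{-j}}$ and $\bar y(\theta)=\mathbb Ey(\theta)$. Lemma 3.1 gives $\int\mathbb E|y-x^*|^2d\pi\le4\cdot4^{-j}$.

Given $x^j$, the mean of $x^{j+1}$ is $P_m\bar y$, and $\|P_m\bar y-x^*\|_\pi^2\le4\cdot4^{-j}+r^2$. Since $\sum_{i<m}B_i^2=mw$, the conditional variance is at most
$$
\frac1{16}\int\mathbb E\big(|y-x^j|^2\mid x^j\big)\,d\pi\le\frac18\big(4\cdot4^{-j}+\|x^j-x^*\|_\pi^2\big).
$$
As $r\le2^{-j}$ throughout the loop, $E_{j+1}\le\frac18E_j+\frac{11}2\,4^{-j}$. By induction $E_j\le44\cdot4^{-j}$, which gives the error bound.

The cost is at most $Cm\big(\sigma^2/r^2+t_*\lceil\log_2(1/r)\rceil\big)$. We conclude using $m\le r^2/\delta^2$ and $r\lceil\log_2(1/r)\rceil\le C$. ∎

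## Appendix B. Proof of Theorem 5.1

### B.1 Upper bounds

Run step 1 of Algorithm 1 with $r=\delta$ and $m=\lceil C\delta^{-d/s}\rceil$, so that $\|R_m\|_\pi\le\delta$. By the proof of Lemma 3.2, it costs $C\delta^{-2-d/s}$ and gives $\mathbb E\|\hat x-x^*\|_\pi\le C\delta$. The Wasserstein distance between the laws of $\hat x$ and $x^*$ is at most $\|\hat x-x^*\|_\pi$. This proves the first bound.

For the bound $\delta^{-2-n}$ we assume only $|x^*|\le1$, and use two standard facts [16].

- The $1$-Lipschitz real functions on the unit ball that vanish at $0$ contain a uniform $\epsilon$-net $\Phi_\epsilon$ with $\log(2|\Phi_\epsilon|)\le C\epsilon^{-n}$, for $\epsilon\le1$.
- Suppose that $Q$ random variables are all bounded in absolute value by a variable $U$. The expected maximal deviation of their averages over $M$ independent samples from their means is at most $C(\mathbb EU^2\log(2Q)/M)^{1/2}$.

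We may take $\delta$ to be a power of two. Let $\tilde y_h$ be the projection of $y_h$ onto the unit ball, and put $\tilde y_2=0$. For each $h\in\{1,\frac12,\dots,\delta\}$, take $M_h=\lceil\delta^{-n}(h/\delta)^{7/4}\rceil$ samples of the pair $(\tilde y_h(\theta),\tilde y_{2h}(\theta))$. For $\phi\in\Phi_\delta$, let $\hat I(\phi)$ be the sum over $h$ of the sample averages of $\phi(\tilde y_h)-\phi(\tilde y_{2h})$. Its bias is at most $2\delta$.

At level $h$, put $\epsilon=\sqrt{h\delta}$, and split $\phi$ into an element of $\Phi_\epsilon$ and a remainder bounded by $\epsilon$. The resulting differences are bounded by $|\tilde y_h-\tilde y_{2h}|$ and $2\epsilon$ respectively. The expected maximal deviation at this level is therefore at most
$$
CM_h^{-1/2}\big(h\,\epsilon^{-n/2}+\epsilon\,\delta^{-n/2}\big)\le CM_h^{-1/2}\,h\,\delta^{-n/2}(\delta/h)^{1/4}\le C\delta\,(\delta/h)^{1/8}.
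$$
The level costs $CM_h/h^2\le C\delta^{-2-n}(\delta/h)^{1/4}$. Summing the two geometric series gives error $C\delta$ and cost $C\delta^{-2-n}$.

Return a probability measure on the ball whose integrals best match $\hat I$, uniformly over $\Phi_\delta$. By Kantorovich duality, its expected distance from the law of $x^*$ is at most $C\delta$.

### B.2 Lower bound

*The plateaux.* Fix an integer $P\ge1$ and numbers $g_1,\dots,g_P>0$ with $\sum_kg_k\le1/(40d)$. Let $\psi_k$ be the $k$th binary digit function, mollified at radius $g_k2^{-k}$. Then $\|\psi_k\|_{C^s}\le C(2^k/g_k)^s$.

Call a dyadic interval of length $2^{-P}$ *bad* if its middle half comes within $g_k2^{-k}$ of a multiple of $2^{-k}$, for some $k\le P$. One such multiple makes no interval bad if $g_k2^{P-k}<\frac14$, and at most $10g_k2^{P-k}$ otherwise. So the fraction of bad intervals is at most $20\sum_kg_k\le1/(2d)$. Hence at least half of the $M=2^{dP}$ dyadic cubes have no bad side, and we call these *good*.

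Write $b=(k-1)d+i$, index the unit vectors $\mathbf e_b$ of $\mathbb R^n$ modulo $n$, and set
$$
x_0(\theta)=A\sum_{k=1}^P\sum_{i=1}^d2^{-\lceil b/n\rceil}\,\psi_k(\theta_i)\,\mathbf e_b ,
$$
where $\theta_i$ is the $i$th coordinate of $\theta$. On the central half-size cube of each good cube, $x_0$ is constant. By uniqueness of finite binary expansions, these values $z_j$ are at least $\Delta=A2^{-\lceil dP/n\rceil}$ apart.

With $\alpha=s-d/n$, we have $\|x_0\|_{C^s}\le CA\sum_k2^{k\alpha}g_k^{-s}$. We make this at most $\frac12$ by the following choices.

- If $\alpha<0$, take $g_k=c\,2^{k\alpha/(2s)}$ and $A=c$.
- If $\alpha>0$, take $g_k=c\,2^{(k-P)\alpha/(2s)}$ and $A=c\,2^{-P\alpha}$.
- If $\alpha=0$, take $g_k=c/P$ and $A=cP^{-s-1}$.

In every case $\Delta\le C2^{-Ps}$. Moreover $M\asymp\Delta^{-\min(n,d/s)}$, up to a power of $\log(1/\Delta)$ when $\alpha=0$.

*The perturbations.* Let $\varphi_j$ be a fixed smooth bump with values in $[0,1]$, rescaled to the central half-size cube of the $j$th good cube. For $\beta_j\in\{0,1\}$, put
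$$
x_\beta=x_0+c_1\Delta\sum_j\beta_j\varphi_j\,\mathbf e_1,\qquad f(x,\theta)=\frac\mu2|x-x_\beta(\theta)|^2 .
$$
Add $N(0,V)$ noise to the first coordinate of the gradient. For a small constant $c_1\le\frac12$, we have $\|x_\beta\|_{C^s}\le1$.

The function $\sum_j(\beta_j'-\beta_j)(\Delta/2-|x-z_j|)_+$ is $1$-Lipschitz. Testing with it shows that the laws of $x_\beta$ and $x_{\beta'}$ are at distance at least $c\Delta\,\#\{j:\beta_j\ne\beta_j'\}/M$.

By the Varshamov–Gilbert bound [15], there are $Q\ge e^{cM}$ vectors $\beta$ that pairwise differ in at least $cM$ places. Their laws are pairwise at least $c\Delta$ apart. Choose the largest $P$ with $\Delta\ge C\delta$, for a large constant $C$. By Markov's inequality, a method with expected error $\delta$ then identifies $\beta$ with probability at least $\frac34$.

The transcripts of $N$ queries have pairwise divergence at most $N\Delta^2/\sigma^2$. Fano's inequality [15] gives $N\Delta^2/\sigma^2\ge\frac34\log Q-\log2$. Thus $N\ge c\sigma^2M/\Delta^2$ for small $\delta$, which is the claimed bound.

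Finally, the class defined by $|x^*|\le1$ contains the Hölder ball for any $s<d/n$. This gives its lower bound $c\,\delta^{-2-n}$. ∎
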